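\documentclass{article}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A pointwise proof of manifold structure in graph embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral embedding of a latent position graph targets points in a space whose dimension may be infinite. A theorem of Rubin-Delanchy confines these points to a set of Hausdorff dimension $d/\alpha$, where $d$ is the latent dimension and $\alpha$ measures the regularity of the kernel. This paper reduces the dimension bound to Pythagoras' theorem and a geometric series. The argument is deterministic and uses only one of the three hypotheses. It removes the almost-everywhere comparison of integral kernels from the original proof, and with it an invalid step.
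\end{abstract}

\section{Introduction}
Applying non-linear dimension reduction to the spectral embedding of a graph makes sense if the embedded nodes gather around a set of small intrinsic dimension. Rubin-Delanchy \citep[Theorem 3]{rd} gave a reason to expect this under a latent position model \citep{hoff}: if the latent space has dimension $d$ and the kernel has regularity $\alpha$ along its diagonal, the vectors targeted by the embedding lie in a set of Hausdorff dimension $d/\alpha$. The result has prompted continuing work on the geometry of embeddings and its use in inference \citep{wgr21,wgr22,sansford,trosset}. The aim here is to prove it more simply, in its full generality, which allows indefinite kernels and unbounded latent spaces.

The original proof has two halves. The first seeks a formula for the inner product of two embedded points. It integrates against a test function, exchanges a sum with the integral, and uses the uniqueness of integral kernels to obtain the formula outside a null set of \emph{pairs}. It then discards both coordinates of every exceptional pair and determines the dimension of what remains. The second half deduces that the embedding is H\"older continuous on the remainder, and transports covers. The discarding step is not valid, since a null set of pairs, such as the diagonal, can involve every point.

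The present paper shows that the first half can be deleted. The regularity hypothesis is a statement about two eigenfunction series, and the two quantities it bounds add up, term by term, to the squared distance between embedded points. There is therefore no need to know which operator these series represent. The dimension bound follows for the image of the \emph{whole} latent space, with no integral, exceptional set or theorem of dimension theory. The other two hypotheses serve only to translate it into the almost sure statement of \citep{rd}.

The ingredients are not new. The plan of passing through a H\"older estimate belongs to \citep{rd}, where the relevant series already appears under an integral sign, and the covering argument is the textbook one \citep[Chapters 2 and 4]{falconer}. Defining the embedding through its coordinates follows Tang and co-authors \citep{tang} and, for indefinite graphons, Lei \citep{lei}. For continuous positive-definite kernels on compact sets, the pointwise distance formula is a familiar consequence of Mercer's theorem, and it is in that setting that Whiteley and co-authors \citep{wgr21} obtain a bi-Lipschitz embedding under further conditions. The loss of Mercer's theorem has been noted as an obstacle in the indefinite case \citep{sansford}. The contribution of this paper is to observe that the dimension bound needs neither that theorem nor any substitute for it.

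Section~\ref{sec:def} recalls the model and the notion of dimension. Section~\ref{sec:rep} states the theorem, with examples showing that $d/\alpha$ is optimal and that an almost-everywhere identity alone cannot establish it. Section~\ref{sec:app} records two by-products. The proofs are given in full in the Supplementary Material.

\section{Definitions and an example}\label{sec:def}
Throughout, $\norm{\cdot}$ is the Euclidean or $L^2$ norm, and $\langle\cdot,\cdot\rangle$ is the inner product of the real space $L^2(\R^d)$.

\begin{definition}[Latent position model]
Take $\cZ\subseteq\R^d$, a symmetric kernel $f:\cZ\times\cZ\to[0,1]$ and a random vector $Z\in\cZ$ with law $F_Z$. The nodes receive independent copies $Z_1,\ldots,Z_n$ of $Z$ and, given these, the pairs $i<j$ are joined independently with probabilities $f(Z_i,Z_j)$.
\end{definition}

\begin{definition}[Hausdorff content and dimension]
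For $a>0$, the content $\mathscr{H}^a(\cM)$ of a set $\cM$ is the infimum of $\sum_i|S_i|^a$ over its countable covers $(S_i)$, where $|S|$ is the diameter of $S$. Its dimension is $\dim(\cM)=\inf\{a:\mathscr{H}^a(\cM)=0\}$.
\end{definition}

It follows from the definition that isometries preserve dimension, and that a union of two sets has the larger of their dimensions. The theorem of \citep{rd} is worded with dimension equal to $d/\alpha$, although its proof addresses only the upper bound. The following standard set is used solely to match that wording.

\begin{example}[A set of prescribed dimension]\label{ex:cantor}
For $0<r<1/2$, the Cantor set obtained from $[0,1]^p$ by repeatedly replacing each cube with its $2^p$ corner cubes of relative side $r$ has dimension $p\log 2/\log(1/r)$ \citep[Theorem 9.3]{falconer}. Given $s>0$, take $p>s$ and $r=2^{-p/s}$. Identifying $\R^p$ with a subspace of $L^2(\R^d)$ gives a set $\cC_s\subset L^2(\R^d)$ of dimension $s$.
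\end{example}

\section{The spectral representation and its dimension}\label{sec:rep}
The setting and the three assumptions are those of \citep{rd}. The kernel $f$, extended by zero, is taken to be square-integrable on $\R^d\times\R^d$. The operator
\[Ag(x)=\int_{\R^d}f(x,y)g(y)\,dy\]
is then compact and self-adjoint, so $L^2(\R^d)$ has an orthonormal basis $(u_j)$ with $Au_j=\lambda_ju_j$. Fix a real-valued Borel representative of each $u_j$.

\begin{assumption}\label{as:trace}
The eigenvalues satisfy $\sum_j|\lambda_j|<\infty$.
\end{assumption}

In this case the operator $|A|^{1/2}$, which sends $u_j$ to $|\lambda_j|^{1/2}u_j$, is Hilbert--Schmidt. It therefore has a kernel $k\in L^2(\R^d\times\R^d)$: for each $g\in L^2(\R^d)$,
\[|A|^{1/2}g(x)=\langle k(x,\cdot),g\rangle\quad\text{for almost every $x$}.\]
The vector associated with node $i$ is $k(Z_i,\cdot)$. Next, write $\lambda^\pm=\max(\pm\lambda,0)$ and, as in \citep{rd}, define the positive and negative parts of $f$ by the series
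\begin{equation}\label{eq:parts}
f_\pm(x,y):=\sum_j\lambda_j^\pm u_j(x)u_j(y).
\end{equation}
For any function $h$ of two variables, let $\Delta^2h(x,y):=h(x,x)+h(y,y)-2h(x,y)$.

\begin{assumption}\label{as:reg}
For some $c>0$ and $\alpha\in(0,1]$, and both choices of sign,
\[\Delta^2f_\pm(x,y)\le c\norm{x-y}^{2\alpha},\qquad x,y\in\cZ.\]
\end{assumption}

These inequalities presuppose that the series \eqref{eq:parts} converge on $\cZ\times\cZ$. In particular, the sum $\sum_j|\lambda_j|u_j(x)^2=f_+(x,x)+f_-(x,x)$ is finite, and so
\begin{equation}\label{eq:phi}
\phi(x):=\sum_j|\lambda_j|^{1/2}u_j(x)\,u_j
\end{equation}
is an element of $L^2(\R^d)$, for every $x\in\cZ$.

\begin{assumption}\label{as:ac}
The law $F_Z$ gives no mass to Lebesgue null sets.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:reg}, the image $\phi(\cZ)$ lies in a set $\cM\subset L^2(\R^d)$ of Hausdorff dimension $d/\alpha$. If Assumptions~\ref{as:trace} and~\ref{as:ac} also hold then, for any version of $k$, we have $k(Z,\cdot)=\phi(Z)\in\cM$ with probability one.
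\end{theorem}

The second sentence is the main theorem of \citep{rd}.

\begin{example}[Optimality of $d/\alpha$]\label{ex:sharp}
Let $Z$ be uniform on $\cZ=[0,1]^d$ and $f(x,y)=\exp(-\norm{x-y}^{2\alpha})$, a continuous kernel which is positive-definite for $0<\alpha\le1$ \citep{schoenberg}. Mercer's theorem \citep[Theorem 4.49]{steinwart} states that such a kernel has non-negative, summable eigenvalues and that, with eigenfunctions chosen continuous on $\cZ$ when $\lambda_j\neq0$, it equals its eigenfunction series throughout $\cZ\times\cZ$. Thus $f_+=f$, $f_-=0$ and
\[\norm{\phi(x)-\phi(y)}^2=\Delta^2f(x,y)=2(1-e^{-t}),\qquad t=\norm{x-y}^{2\alpha}\le d.\]
As $e^{-d}t\le1-e^{-t}\le t$, all three assumptions hold, and moreover $\norm{x-y}\le B\norm{\phi(x)-\phi(y)}^{1/\alpha}$ for a constant $B$.

Suppose $(S_i)$ covers a set which contains $\phi(Z)$ almost surely. The preimages $\phi^{-1}(S_i)$ cover almost all of $\cZ$, and fit inside cubes of side $B|S_i|^{1/\alpha}$. Comparing volumes gives $\sum_i|S_i|^{d/\alpha}\ge B^{-d}$, and hence $\sum_i|S_i|^a\ge\min(1,B^{-d})$ for $0<a\le d/\alpha$. Therefore \emph{no set of dimension below $d/\alpha$ contains $k(Z,\cdot)$ with probability one}. The corresponding value of the Minkowski dimension is noted in \citep{takhanov}.
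\end{example}

\begin{example}[The diagonal matters]\label{ex:diag}
Take $d=1$ and $f(x,y)=e^{-|x-y|}$ above, so that the smallest possible dimension is two. Let $h$ equal $f$ off the diagonal and zero on it. Then $h=f_+$ almost everywhere and $\Delta^2h\le0$, so $h$ satisfies the inequality in Assumption~\ref{as:reg} with $\alpha=1$. An argument using only that inequality and the operators represented by $f_\pm$ would apply equally to $h$, and wrongly give dimension at most one. The proof in \citep{rd} is of this kind, so \emph{its gap cannot be closed merely by choosing a better null set}.
\end{example}

In practice it may be easier to check Assumption~\ref{as:reg} on a closed-form expression than on the series. Lemma~\ref{lem:version} (Supplementary Material), which the proof of Theorem~\ref{thm:main} does not use, shows that any positive-definite or continuous versions of $f_\pm$ will do.

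\section{Applications}\label{sec:app}

\subsection{Covering numbers}
The regression results of \citep{nakada}, invoked in \citep{rd}, concern Minkowski dimension, which a bound on Hausdorff dimension does not control. The explicit cover in the proof controls both. If $\cZ$ lies in a cube of side $L$, cutting it into $m^d$ equal cubes covers $\phi(\cZ)$ by $m^d$ sets of diameter at most $(2cd^\alpha)^{1/2}(L/m)^\alpha$. The upper Minkowski dimension of $\phi(\cZ)$ is therefore at most $d/\alpha$.

\subsection{Discrete latent positions}
Assumption~\ref{as:ac} rules out the stochastic block model. However, the proof makes no special use of Lebesgue measure. If $A$ is defined on $L^2(F_Z)$ instead, and Assumptions~\ref{as:trace} and~\ref{as:reg} are imposed on that operator, the same argument gives $\dim\phi(\cZ)\le d/\alpha$ and $k(Z,\cdot)=\phi(Z)$ almost surely, whatever the law $F_Z$.

\section{Conclusion}
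The low dimension of the spectral representation is a deterministic consequence of the regularity assumption, visible once that assumption is read in coordinates. The separate question of how closely the embedding of an observed graph approaches this representation is not addressed here, and is discussed in \citep{tang,lei,rd}.

\newpage
\section*{Supplementary material for ``A pointwise proof of manifold structure in graph embeddings''}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For all $x,y\in\cZ$, using the orthonormality of $(u_j)$ and then expanding the square,
\begin{equation}\label{eq:holder}
\begin{split}
\norm{\phi(x)-\phi(y)}^2&=\sum_j(\lambda_j^++\lambda_j^-)\{u_j(x)-u_j(y)\}^2\\
&=\Delta^2f_+(x,y)+\Delta^2f_-(x,y)\le2c\norm{x-y}^{2\alpha}.
\end{split}
\end{equation}
Given $m\in\N$, tile $\R^d$ with unit cubes numbered $m,m+1,\ldots$, and cut cube $i$ into $2^{id}$ cubes of side $2^{-i}$. By \eqref{eq:holder}, $\phi$ sends the part of $\cZ$ in each of these to a set of diameter at most $C2^{-i\alpha}$, where $C=(2cd^\alpha)^{1/2}$. Hence, for $a>d/\alpha$,
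\[\mathscr{H}^a\{\phi(\cZ)\}\le C^a\sum_{i\ge m}2^{-i(a\alpha-d)}\longrightarrow0\quad\text{as $m\to\infty$}.\]
Thus $\dim\phi(\cZ)\le d/\alpha$, and $\cM:=\phi(\cZ)\cup\cC_{d/\alpha}$ has dimension exactly $d/\alpha$ (Example~\ref{ex:cantor}).

Finally, the equation $|A|^{1/2}u_j=|\lambda_j|^{1/2}u_j$ says that $\langle k(x,\cdot),u_j\rangle=|\lambda_j|^{1/2}u_j(x)$ for almost every $x$. As there are countably many $j$, Assumption~\ref{as:ac} implies that $k(Z,\cdot)$ and $\phi(Z)$ almost surely agree in every coordinate, and so are equal.
\end{proof}

\subsection*{Other versions of the positive and negative parts}
The following optional lemma rests on the standard fact that a closed condition which holds almost surely holds everywhere on the support.

\begin{lemma}\label{lem:version}
Let Assumptions~\ref{as:trace} and~\ref{as:ac} hold. Let $h:\cZ\times\cZ\to\R$ be a Borel function, equal almost everywhere to $f_++f_-$, with $\Delta^2h(x,y)\le2c\norm{x-y}^{2\alpha}$ for all $x,y\in\cZ$. If $h$ is continuous, or if $\Delta^2h\ge0$ (as when $h$ is positive-definite), then $k(Z,\cdot)$ lies almost surely in a set of Hausdorff dimension $d/\alpha$.
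\end{lemma}

\begin{proof}
The function $\sum_j|\lambda_j|u_j^2$ is integrable, so \eqref{eq:phi} defines $\phi$ almost everywhere. Set $\phi=0$ elsewhere. Let $W(x)=(x,\phi(x),h(x,x))$, and let $S$ be the support of the law of $W(Z)$ in the separable metric space $\cZ\times L^2(\R^d)\times\R$. If $Z'$ is an independent copy of $Z$, the law of $(W(Z),W(Z'))$ has support $S\times S$, and $h(Z,Z')=\langle\phi(Z),\phi(Z')\rangle$ almost surely, by \eqref{eq:parts} and \eqref{eq:phi}.

Consider any $(x,g,t),(x',g',t')\in S$, possibly equal. If $h$ is continuous, the condition $h(x,x')=\langle g,g'\rangle$ is closed, so it holds throughout $S\times S$, and $\norm{g-g'}^2=\Delta^2h(x,x')$. If instead $\Delta^2h\ge0$, the closed condition
\[0\le t+t'-2\langle g,g'\rangle\le2c\norm{x-x'}^{2\alpha}\]
holds almost surely, and so throughout $S\times S$. Taking the two points equal gives $t=\norm{g}^2$ on $S$, so the middle expression is $\norm{g-g'}^2$.

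In both cases $\norm{\phi(x)-\phi(y)}^2\le2c\norm{x-y}^{2\alpha}$ for all $x,y$ in $W^{-1}(S)$, a set which contains $Z$ almost surely. The proof of Theorem~\ref{thm:main} now applies from \eqref{eq:holder} onwards, with this set in place of $\cZ$.
\end{proof}

\end{document}
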